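# Compact formations with a size-independent flocking threshold under topological interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ agents in $\mathbb R^d$, $d\ge2$, each aligning its velocity with those of its $m\ge 2$ closest neighbors. We ask how large a velocity perturbation the group can absorb when $n$ grows and $m$ does not. Call a formation compact if its agents are at least one unit apart and fit in a cube of side $W=O(n^{1/d})$. We construct compact formations that flock, in time $O(\log^2 n)$, from all initial velocities of diameter below a constant independent of $n$. In contrast, under symmetric finite-range metric interactions with bounded weights and a bounded average number of neighbors, every large compact formation is split by a perturbation of size $O(1/W)$. We also show that a large compact formation with holes of bounded radius acquires a size-independent threshold after an arbitrarily small fraction of agents is removed and added and the others are slightly moved, provided $m$ is large enough in terms of that radius. Finally, we consider flocking without any change of neighbors. For $h$ above a constant, the best threshold among compact formations with holes of radius at most $h$ is then $\min\{1,h^{3/2}W^{-1/2}\}$, up to a factor $O(\sqrt{\log W})$.

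## 1. Introduction

Bird flocks, robot swarms and mobile sensor networks agree on a common velocity although each member observes only a few others. Many convergence results for such systems assume that the communication network stays connected in a suitable sense [1, 2]. When the network depends on the positions, a perturbation of the velocities may destroy this connectivity. A natural measure of the robustness of a formation is therefore the largest perturbation after which it is sure to align again.

Two communication rules are commonly compared. Under the *metric* rule, agents interact within a fixed range. Under the *topological* rule, each agent follows a fixed number of closest neighbors, however far they are. Ballerini et al. [3] found that starlings follow six or seven neighbors, and argued from simulations that this makes a flock much harder to break than a metric rule would.

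The flocking conditions known for the topological rule do not exhibit this advantage. Martin [4], adapting the robustness analysis of [5], showed that flocking occurs when the initial velocity diameter is small enough for a spanning tree to be preserved. His bound is at most $m\rho/D$, where $\rho$ is the robustness of the tree and $D$ its depth, so it deteriorates as the group grows. Haskovec [6] assumes connectivity along the trajectory. Cucker and Dong [7] obtain unconditional flocking when each agent follows about half of the group, and conditional results otherwise. Chen, Chen and Guo [8] treat a discrete-time model with random data and of order $\log n$ neighbors. A benefit of topological interactions has been established for hydrodynamic models with symmetric density-dependent kernels [9] (see also [10]), which is a different mechanism.

Scaling laws are better understood for fixed networks. Hao and Barooah [11] showed that non-symmetric weights on a lattice give a size-independent convergence rate. Bamieh et al. [12] found limitations of local, spatially invariant feedback under noise. Neither result controls the worst deformation of the formation, which is what can break a state-dependent network.

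This paper compares the two rules on formations with unit spacing and width $W=O(n^{1/d})$, in dimension $d\ge2$. With two topological neighbors, suitably built formations have a flocking threshold independent of $n$. Under the metric rule, no formation achieves this with fewer than about $n^{1/(d+2)}$ neighbors per agent. To our knowledge, this is the first separation of this kind. For larger $m$, robust formations can be obtained from any large homogeneous one by a small modification. We then determine, up to a logarithmic factor, how inhomogeneous a formation must be to absorb a given perturbation without any change of neighbors.

### 1.1. Problem formulation

Fix $d\ge2$ and $m\ge2$. The agents $i\in\mathcal N=\{1,\dots,n\}$, $n\ge m+2$, obey

$$\dot x_i=v_i,\qquad \dot v_i=\sum_{j=1}^n a_{ij}(t)\,(v_j-v_i),\qquad x_i(0)=x_i^0,\quad v_i(0)=v_i^0. \tag{1}$$

- **Topological rule.** We have $a_{ij}=1$ if $j$ is one of the $m$ agents other than $i$ that are closest to $i$, and $a_{ij}=0$ otherwise. Ties are broken in any measurable way.
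- **Metric rule.** We have $a_{ij}=\psi(\|x_i-x_j\|)$, where $\psi$ is a Borel function with values in $[0,1]$ that vanishes beyond a range $R$.

The topological rule is meant unless otherwise stated. Trajectories are locally absolutely continuous and satisfy (1) almost everywhere. A trajectory *flocks* if all velocities have a common limit. Its velocity diameter is $\Delta(t)=\max_{i,j}\|v_i(t)-v_j(t)\|$.

A *formation* is a vector $x^0$ of distinct positions. Let $N_i$ be the initial set of neighbors of $i$. A trajectory *preserves the network* if

$$\|x_i(t)-x_j(t)\|<\|x_i(t)-x_k(t)\|\quad\text{for all } t\ge0,\ i\in\mathcal N,\ j\in N_i,\ k\notin N_i\cup\{i\}.$$

Such a trajectory never meets a tie, so it is the only one with its initial state. The *preservation threshold* $\Delta_{\rm pr}(x^0)$ is the supremum of the $\varepsilon\ge 0$ such that every $v^0$ with $\Delta(0)<\varepsilon$ gives a trajectory that preserves the network and flocks.

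Dilating a formation multiplies this threshold by the same factor, so the scale must be fixed. Let $\mathcal F_\nu(W)$ be the set of *compact* formations: those contained in $[0,W]^d$, with mutual distances at least $1$ and with $n\ge\nu W^d$. For fixed $\nu$, the width $W$ is then of order $n^{1/d}$.

A formation *$h$-covers* a cube if every point of the cube is within distance $h$ of an agent. Let $\mathcal F_\nu(W,h)$ consist of the formations of $\mathcal F_\nu(W)$ that $h$-cover $[0,W]^d$. We speak of *homogeneous* formations when $h$ is bounded.

The positive constants $c$ and $C$ may change from line to line. They depend only on $d$, on $m$, and on the parameters declared fixed in each statement.

### 1.2. Approach

The argument has three steps.

(i) While the network is unchanged, the displacements solve a Poisson equation whose right-hand side is bounded by $\Delta(0)$. Robustness thus reduces to a Lipschitz estimate for this equation (Lemma 5). Unlike the approach of [4], this step uses no convergence rate.

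(ii) The topological rule can realize one-way communication lines at any scale (Lemma 6). We arrange them in a tree whose main branches are sparse, so that information crosses long distances in few steps. The Lipschitz estimate then holds uniformly in $n$ (Lemma 7).

(iii) If a formation has no large holes, its network carries a non-constant harmonic function on a wide tube. A good Lipschitz estimate would force this function to be almost constant along the middle of the tube. This limits the robustness of every fixed finite-range network (Proposition 9).

## 2. Size-independent conditions for flocking

### 2.1. Compliance of a formation

Consider a formation and constant weights $a_{ij}\ge0$, by default its initial topological weights. Set $(Lf)_i=\sum_j a_{ij}(f_i-f_j)$. We say that $i$ *listens to* $j$ if $a_{ij}>0$. The network has a *spanning tree* if some agent, called a root, can be reached from every agent by following this relation.

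It is classical that $\dot v=-Lv$ reaches consensus from all initial conditions if and only if there is a spanning tree [2]. In that case the kernel of $L$ consists of the constants. The *compliance* $\kappa$ is then the smallest number such that

$$|f_i-f_j|\le\kappa\,\|x_i^0-x_j^0\|\,\|Lf\|_\infty\qquad\text{for all } f\in\mathbb R^n,\ i,j\in\mathcal N. \tag{2}$$

Let $r_i$ and $r_i'$ be the initial distances from $i$ to its $m$-th and $(m+1)$-th closest agents. The *margin* is

$$\eta=\min_i\frac{r_i'-r_i}{r_i'+r_i}.$$

A dilation by $\Lambda$ leaves the topological network and $\eta$ unchanged, and divides $\kappa$ by $\Lambda$.

We also use the random walk $Y$ that jumps from $i$ to $j$ at rate $a_{ij}$. The solution of $\dot v=-Lv$ is $v_i(t)=\mathbb E_i\,v^0_{Y_t}$. For an integrable stopping time $\tau$, Dynkin's formula gives

$$|f_i-\mathbb E_i f_{Y_\tau}|\le\|Lf\|_\infty\,\mathbb E_i\tau. \tag{3}$$

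### 2.2. Main results

The first two theorems separate the two rules.

**Theorem 1 (Topological rule).** *There are $\nu,c,C>0$ such that, for every $W\ge C$, some $x^\star\in\mathcal F_\nu(W)$ has the following property. If $\max_i\|x_i^0-x_i^\star\|\le c$ and $\Delta(0)\le c$, then the trajectory is unique, preserves the network, flocks, and satisfies*

$$\Delta(t)\le\Delta(0)\exp\big(C\log^2W-ct\big). \tag{4}$$

**Theorem 2 (Metric rule).** *Fix $\nu>0$. Let $W\ge C$ and $x^0\in\mathcal F_\nu(W)$, and consider a metric rule of range $0<R\le W$. Let $\bar m$ be the average number of other agents initially within distance $R$ of an agent. There is an initial velocity with*

$$\Delta(0)\le C\,\frac{(\bar m+1)^{1+2/d}}{W}$$

*for which no trajectory flocks.*

Robust formations need not be ordered, and almost all of their agents can be placed in advance.

**Theorem 3 (Modification of a homogeneous formation).** *Fix $h\ge1$ and $\delta\in(0,1/4]$, and assume $m\ge(16h+1)^d$. Let $W\ge C$. Take any formation of $n$ agents in $[0,W]^d$, with mutual distances at least $1$, that $h$-covers this cube. One can remove at most $\delta n$ agents, move the others by at most $\delta$, and add at most $\delta n$ agents in the cube, so that the new formation has $\Delta_{\rm pr}\ge c$ and satisfies (4) whenever $\Delta(0)<c$. Its mutual distances are at least $c$, but may be smaller than $1$.*

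Both constructions open wide corridors in the group. The last theorem shows that large holes are unavoidable if the network is to be preserved.

**Theorem 4 (Optimal preservation threshold).**

*(a) Fix $\nu>0$. For $W\ge2$, $1\le h\le W$ and every $x^0\in\mathcal F_\nu(W,h)$,*

$$\Delta_{\rm pr}(x^0)\le C\min\Big\{1,\sqrt{h^3\log W/W}\Big\}.$$

*(b) There is $\nu>0$ such that, for $C\le h\le W$, some $x^0\in\mathcal F_\nu(W,h)$ satisfies*

$$\Delta_{\rm pr}(x^0)\ge c\min\Big\{1,\sqrt{h^3/W}\Big\}.$$

Up to the logarithmic factor, the best homogeneous formations thus have preservation threshold $W^{-1/2}$, which already exceeds the metric bound $W^{-1}$. The threshold becomes size-independent when holes of radius about $W^{1/3}$ are allowed. Part (a) concerns preservation of the network. Unlike Theorem 2, it does not assert that the group splits.

The four theorems are proved at the end of Section 2.6.

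### 2.3. Preservation of the network

**Lemma 5.**

*(a) If $\eta>0$ and the initial network has a spanning tree, then $\Delta_{\rm pr}\ge\eta/\kappa$.*

*(b) If $\Delta_{\rm pr}>0$, the initial network has a spanning tree. Moreover, for all $f$, $i$ and $j\notin N_i$,*

$$|f_i-f_j|\le\frac{2}{\Delta_{\rm pr}}\,\|x_i^0-x_j^0\|\,\|Lf\|_\infty .$$

**Proof.** (a) Solve (1) with the weights frozen at their initial values, and let $\xi=x(t)-x^0$. Integrating $\dot v=-Lv$ gives $L\xi=v^0-v(t)$. The velocities stay in their initial convex hull, so $\|(L\xi)_i\|\le\Delta(0)$. Applying (2) to the projections of $\xi$ on unit vectors yields

$$\|\xi_i-\xi_j\|\le\kappa\Delta(0)\,\|x_i^0-x_j^0\|.$$

If $\kappa\Delta(0)<\eta$, the initial neighbors of $i$ stay closer than $(1+\eta)r_i=(1-\eta)r_i'$, and all other agents stay farther. The frozen solution is therefore a trajectory that preserves the network, and it flocks.

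(b) The frozen system reaches consensus for all small $v^0$, hence for all $v^0$. So there is a spanning tree.

Assume $f_i\ne f_j$. Put $u=(x_j^0-x_i^0)/(f_i-f_j)$ and $\xi_l=f_l\,u$ for all $l$, so that $x_i^0+\xi_i=x_j^0+\xi_j$. Pick $k\in N_i$. If necessary, change $\xi_k$ by an arbitrarily small amount so that $x_k^0+\xi_k\neq x_i^0+\xi_i$.

The frozen solution with $v^0=L\xi$ is $x(t)=x^0+\xi-e^{-tL}\xi$, and all components of $e^{-tL}\xi$ have the same limit. Hence $\|x_i-x_j\|\to0$, while $\|x_i-x_k\|$ has a positive limit. The network is not preserved. Letting the change of $\xi_k$ tend to zero gives $\Delta_{\rm pr}\le2\|u\|\,\|Lf\|_\infty$. ∎

### 2.4. Hierarchical formations

A *skeleton* is a finite acyclic directed graph drawn in $\mathbb R^d$, whose arcs are segments parallel to the axes, with the following properties. We write $|A|$ for the length of an arc $A$.

- **(S1)** Exactly one vertex has no incoming arc. It lies on a single arc, the *source arc*, whose head has no other incoming arc. Every other vertex has either one incoming arc, or two perpendicular incoming arcs of equal length. In the latter case it is a *junction*, and its incoming arcs are labeled first and second.
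- **(S2)** Two arcs with a common endpoint meet only there, and their lengths differ by a factor of at most $2$.
- **(S3)** Two arcs $A,A'$ without a common endpoint are at distance at least $\frac12\max\{|A|,|A'|\}$.

The next lemma turns a skeleton into a formation in which information flows along the arcs. It is proved in Section 2.6.

**Lemma 6 (Realization).** *Fix $\epsilon\in(0,1]$. There are $N\in\mathbb N$ and $\theta\in(0,1)$, depending only on $m$ and $\epsilon$, with the following property. On each arc of any skeleton one can place $N$ agents, one at the head and the others in the interior, the agent at a junction being shared by its two incoming arcs, so that:*

*(a) We have $\eta\ge c$. An agent $i$ of an arc $A$ is at distance at least $c|A|$ from all other agents. If $\sigma_i$ is its distance to the head of $A$, then $r_i\le(\sigma_i+\epsilon|A|)/10$.*

*(b) The agents of the source arc listen only to each other, and their network has a spanning tree.*

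*(c) Let $p$ be the head of any other arc, and let $M_p$ be the set of agents of the arcs entering $p$. The walk started in $M_p$ leaves it at a time $\tau$ with $\mathbb E e^{c\tau}\le2$, by jumping to the tail of one of these arcs. Started at a junction $p$, it exits at the tail of the second arc with probability $\theta$.*

We take $\epsilon=1$ except in the proof of Theorem 3. The lemma has two consequences.

First, let $\|Lf\|_\infty\le1$, and write $f(p)$ for the value of $f$ at the agent located at a vertex $p$. By (b), (c) and (3), $f$ varies by at most $C$ along an arc that does not end at a junction, endpoints included. At a junction $p$ with first and second tails $q$ and $q'$,

$$|f(p)-(1-\theta)f(q)-\theta f(q')|\le C, \tag{5}$$

and all values of $f$ on $M_p$ are within $C$ of the interval between $f(q)$ and $f(q')$.

Second, suppose that every directed path has at most $D$ arcs. By (c) and the Markov property, the walk has reached the source arc by time $t/2$, except with probability at most $2^De^{-ct/2}$. By (b), the velocities on that arc are then within $Ce^{-ct}\Delta(0)$ of their common limit. Since $v_i(t)=\mathbb E_i\,v_{Y_{t/2}}(t/2)$, the frozen system satisfies

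$$\Delta(t)\le\Delta(0)\,e^{CD-ct}. \tag{6}$$

**The tree.** Our main skeleton is a variant of the H-tree used in circuit layout [13], with corridors and arcs that grow toward the center. Index the basis vectors $e_k$ modulo $d$. Given integers $J\ge1$ and $b\ge0$, define recursively

$$g_k=\max\Big\{2^{\frac{k-1}{2d}},\ \tfrac1J\,2^{\frac{k-1}{d}}\Big\},\qquad b_k=b+\ell_{k-d}+\ell_{k-2d}+\cdots,\qquad \ell_k=g_k\Big(\Big\lceil \frac{b_k}{g_k}\Big\rceil+1\Big),$$

where the sum runs over positive indices. Note that $g_1=1$, $\ell_1=b+1$ and $1\le g_{k+1}/g_k\le2$.

Let $T_0$ be the *box* $[-b,b]^d$, which is a point if $b=0$. For $1\le k\le J$, let $T_k$ consist of:

- two *halves* $T_{k-1}\pm\ell_ke_k$;
- the two segments from $0$ to $\pm\ell_ke_k$, cut into *arcs of level $k$*, of length $g_k$ and directed away from $0$.

At level $1$ we omit the $b$ arcs of each segment that lie inside a box. Exactly one arc then ends on each box, at the center of a face. Finally we add to $T_J$ a source arc from $-g_Je_{J+1}$ to $0$.

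Arcs and boxes are called *pieces*. Two distinct pieces are *adjacent* if they are arcs with a common endpoint, or a box and the arc ending on it.

**Lemma 7.** *The following statements hold with constants independent of $J$ and $b$.*

*(a) For $k\le J+d$ and $u=\lfloor(k-1)/d\rfloor$, we have $(b+1)2^u-1\le b_k\le(b+C_1)2^u$. The tree $T_J$ lies in the rectangular box with half-sides $b_{J+1},\dots,b_{J+d}$ and has at most $C(b+1)2^J$ arcs. A directed path of $T_k$ has at most $C(b+1)\min\{g_k,J^2\}$ arcs.*

*(b) Two non-adjacent pieces that belong to a copy of $T_k$, and to no smaller copy, are at distance at least $g_k/2$. A segment $[j-1,j]\,g_Je_{J+1}$, $j\in\mathbb Z$, is at distance at least $g_J$ from the pieces of $T_J$ with which it shares no endpoint.*

*(c) The arcs form a skeleton, and its realization has $\kappa\le C(b+1)$.*

**Proof.** (a) By construction, $b_k$ is the half-width of $T_{k-1}$ in direction $e_k$, and the half-widths of $T_J$ are $b_{J+1},\dots,b_{J+d}$. From $b_{k+d}=b_k+\ell_k$ we get

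$$2b_k+1\le b_{k+d}\le2b_k+2g_k.$$

The bounds on $b_k$ follow, because $\sum_{k\le J}g_k2^{-k/d}\le C$. A segment of level $k$ therefore has at most $C(b+1)\min\{2^{k/(2d)},J\}$ arcs. There are $2^{J-k+1}$ such segments, and summing over the levels gives both counts.

(b) The halves of $T_k$ lie in $\{x\cdot e_k\ge g_k\}$ and $\{x\cdot e_k\le-g_k\}$. This settles the case of pieces in different halves. Otherwise one piece is an arc $A$ of level $k$, and there are three possibilities for the other.

- It is an arc of level $k$, or $k=1$ and it is a box. The distance is then a positive multiple of $g_k$.
- It is an arc of level $k-1$. The two arcs lie on perpendicular lines meeting at a vertex, and at least one of them does not touch that vertex. The distance is at least $g_{k-1}$.
- It belongs to a copy of $T_{k-2}$. It then lies in $\{|x\cdot e_{k-1}|\ge g_{k-1}\}$, whereas $A\subset\{x\cdot e_{k-1}=0\}$ because $d\ge2$.

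The last two arguments also prove the second assertion.

(c) Properties (S1) and (S2) are clear, and (S3) follows from (b). Let $\|Lf\|_\infty\le1$. For distinct agents on equal or adjacent arcs, $|f_i-f_j|\le C$ and their distance is at least $c$. For other agents, take $k$ as in (b), with $k=J$ if the source arc is involved. Their arcs are joined in the tree by at most $C(b+1)g_k$ arcs. Hence $|f_i-f_j|\le C(b+1)g_k$, while their distance is at least $g_k/2$. ∎

**The grid.** When only smaller holes are allowed, we connect many trees by a grid. For $z\in\{0,\dots,M\}^d\setminus\{0\}$, let $\alpha$ be the first index with $z_\alpha>0$. The *first parent* of $z$ is $z-e_\alpha$. If $\alpha<d$, let $\beta\in\{\alpha+1,\dots,d\}$ be congruent to $z_\alpha$ modulo $d-\alpha$. If moreover $z_\beta>0$, then $z$ has the *second parent* $z-e_\beta$.

**Lemma 8.** *Fix $\theta\in(0,1)$ and let $M\ge1$. Suppose that, uniformly in $z\neq0$,*

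$$F(z)=\begin{cases}F(z-e_\alpha)+O(1)&\text{if $z$ has one parent,}\\ (1-\theta)F(z-e_\alpha)+\theta F(z-e_\beta)+O(1)&\text{if $z$ has two.}\end{cases}$$

*Then $|F(z)-F(z')|\le C\sqrt M$ whenever $\|z-z'\|=1$.*

**Proof.** We prove the bound on the face $\{z_1=\dots=z_{\alpha-1}=0\}$ by downward induction on $\alpha$. It is immediate for $\alpha=d$.

For $\alpha<d$, write $F_t(y)$ for the value of $F$ at $z_\alpha=t$ and $(z_{\alpha+1},\dots,z_d)=y$. Extend $F_t$ to negative coordinates by replacing each coordinate with its positive part. For $t\ge1$ and all $y$, with $\beta=\beta(t)$,

$$F_t(y)=(1-\theta)F_{t-1}(y)+\theta F_t(y-e_\beta)+O(1).$$

Iterating in $y$ gives $F_t=P_tF_{t-1}+E_t$, where $\|E_t\|_\infty\le C$ and $P_tG(y)=\sum_{j\ge0}(1-\theta)\theta^jG(y-je_\beta)$. Therefore

$$F_t=P_t\cdots P_1F_0+\sum_{s=1}^tP_t\cdots P_{s+1}E_s .$$

For $k>\alpha$, the difference $\nabla_kG(y)=G(y)-G(y-e_k)$ commutes with each $P_t$. By the induction hypothesis, the first term contributes $O(\sqrt M)$ to $\nabla_kF_t$.

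At least $\lfloor(t-s)/d\rfloor$ factors of $P_t\cdots P_{s+1}$ act on coordinate $k$. A sum of $u$ independent geometric variables has a negative binomial law, which is unimodal with largest atom at most $C/\sqrt{1+u}$. Its $\ell^1$ distance to its unit shift is twice that atom. Hence

$$\|\nabla_kP_t\cdots P_{s+1}E_s\|_\infty\le \frac{C}{\sqrt{1+t-s}},$$

and summing gives $\|\nabla_kF_t\|_\infty\le C\sqrt M$. Finally, $F_t-F_{t-1}=(P_t-I)F_{t-1}+E_t=O(\sqrt M)$, because the geometric law has a finite mean. ∎

### 2.5. A limitation of finite-range networks

The following inequality is the core of Theorem 4(a). It assumes neither symmetry nor spatial invariance, and the weights need not come from the topological rule.

**Proposition 9.** *Consider a formation and constant weights $a_{ij}\ge0$ such that $\sum_ja_{ij}\le m$, and $a_{ij}=0$ when $\|x_i^0-x_j^0\|>R$. Assume that the network has a spanning tree, and that for some $\kappa'>0$,*

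$$|f_i-f_j|\le\kappa'\max\{\|x_i^0-x_j^0\|,R\}\,\|Lf\|_\infty\qquad\text{for all } f,i,j. \tag{7}$$

*Let $K=2+m\kappa'R$. If the formation $h$-covers a cube of side $W$, with $h\ge R$, then*

$$W\le C_0\,(Kh+K^2R)\log K,$$

*where $C_0$ is an absolute constant.*

The proof is given in Section 2.6. One consequence is that non-symmetry alone does not explain Theorem 1: for fixed networks, long links are needed as well.

**Corollary 10.** *Fix $R,\delta>0$. Consider a formation in $[0,W]^d$, $W\ge1$, with mutual distances at least $1$. Take constant weights $a_{ij}\ge 0$ of range $R$ with $\sum_ja_{ij}\le m$. Suppose that, whenever $\Delta(0)<\delta$, the solution of (1) flocks and no mutual distance tends to zero. Then $n\le CW^{d-c}$.*

**Proof.** The construction in the proof of Lemma 5(b), without the change of $\xi_k$, gives (7) with $\kappa'=2/\delta$. By Proposition 9, every cube of side $s\ge C$ contains a point at distance more than $cs$ from all agents. So, for some fixed integer $q\ge2$, at least one of its $q^d$ equal subcubes is empty. Subdividing repeatedly down to cubes of bounded side gives $n\le C(q^d-1)^{\log_qW}$. ∎

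### 2.6. Proofs

We prove Lemma 6, then Proposition 9, and then the four theorems.

**Proof of Lemma 6.** Let $\lambda=1-1/(100m^2)$, and choose $N$ with $\lambda^{N-1}\le\epsilon/100$. In particular $N>99m^2$. Put

$$\gamma_k=\gamma\lambda^{k-1},\qquad t_1=(m-\tfrac12)\gamma,\qquad t_{k+1}=t_k+\gamma_k,$$

where $\gamma$ is determined by $t_N=1$. On an arc from $q$ to $p$, place agent number $k$ at $q+t_k(p-q)$. Write $s_k=1-t_k$, so that $\gamma_k=(1-\lambda)s_k+\gamma_N$.

*Step 1: one set $M_p$ in isolation.* Consider $M_p$ together with the agents at the tails of its arcs, and rescale these arcs to length $1$. Up to similarity there are three such configurations: the source arc, whose tail carries no agent, an ordinary arc, and a junction.

Agent $k$ has $m$ successors or $m$ predecessors on its arc within distance $\min\{m\gamma,2m\gamma_k\}$, because $\lambda^{-m}\le2$. Also $2m\gamma_k\le s_k/100+\epsilon m\gamma/50$ and $m\gamma\le\frac43t_1$. So the distance $r$ to its $m$-th closest agent satisfies

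$$r<\tfrac1{10}\big(s_k+\tfrac12\epsilon t_1\big)\le\tfrac1{10}. \tag{8}$$

Suppose that the tail carries an agent. That agent is exactly the $m$-th closest to agent $1$, because

$$t_m-t_1\le(m-1)\gamma<t_1<m\gamma\lambda^m\le t_{m+1}-t_1.$$

For $k\ge2$ we have $t_k>m\gamma$. In both cases,

$$r\le t_k. \tag{9}$$

For $2\le k\le N-1$, the two agents closest to $k$ are $k+1$ and $k-1$. Indeed, $\gamma_k+\gamma_{k+1}>\gamma_{k-1}$. At a junction, the interior agents of the other arc are at distance at least $s_k\ge\gamma_k+\gamma_{k+1}$ if $k\le N-2$, and at least $\sqrt2\,\gamma_{N-1}>\gamma_{N-2}$ if $k=N-1$. The agents closest to the one at $p$ are the one or two agents numbered $N-1$.

Since $m\ge2$, each agent therefore listens to the preceding one on its arc, on both arcs in the case of a junction agent. Agent $1$ listens to the tail when the tail is occupied.

These conclusions survive a small enough perturbation of the interior agents along their arcs. A tie between an $m$-th and an $(m+1)$-th closest agent involves an interior agent, by (8), so it is a non-trivial polynomial condition on the perturbation. For each of the three configurations we fix one small perturbation without such ties, and we use it throughout the skeleton. The estimates of Step 2 have enough slack to be unaffected.

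*Step 2: the other agents.* Take agent $k$ of an arc $A$ from $q$ to $p$, with $|A|=1$. Take also an agent outside the configuration of Step 1, lying on an arc $A'$.

- If $A$ and $A'$ have no common endpoint, the distance between the two agents is at least $1/2>5r$, by (S3) and (8).
- If $p$ is an endpoint of $A'$, then $A'$ leaves $p$, at an angle of at least $90^\circ$ with $A$. The distance is at least $\max\{s_k,t_1/2\}>5r$, by (S2) and (8).
- If $q$ is an endpoint of $A'$, the second agent is at distance at least $c$ from $q$, and the angle is again at least $90^\circ$. The distance is at least $(t_k^2+c^2)^{1/2}\ge(1+c')r$, by (9).

The neighbors are thus those found in Step 1. As there are only three configurations, we obtain (a). Every agent of the source arc can reach its agent $1$, which gives (b). From every agent of any other $M_p$ the walk can reach a tail, and from a junction it can reach both. These are fixed finite Markov chains, so (c) follows. ∎

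**Proof of Proposition 9.** Let $\rho=W/40$. We may assume $h\le\rho/2$, since the claim is otherwise trivial.

*Step 1: a harmonic function on a wide tube.* We use three paths with common ends, in the spirit of the bottleneck criterion for tree-like spaces [14]. Choose coordinates in which the cube contains the planar square $[0,W]\times[-W/2,W/2]$. Let $z_0=(0,0)$ and $z_1=(10\rho,0)$, and let $\Gamma_1$ be the segment between them. Let $\Gamma_2$ and $\Gamma_3$ be the polygonal paths from $z_0$ to $z_1$ through $(0,\pm10\rho)$ and $(10\rho,\pm10\rho)$. After translating this figure by $(30\rho,0)$ if necessary, some root is at distance more than $3\rho$ from it.

Let $D_k$ be the set of agents within distance $\rho$ of $\Gamma_k$. For $k\ne l$, a point $z\in\Gamma_k$ is at distance at least $\min\{10\rho,\|z-z_0\|,\|z-z_1\|\}$ from $\Gamma_l$. Hence an agent that belongs to two of the sets $D_k$ is within $3\rho$ of $z_0$ or $z_1$.

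The walk reaches the root almost surely, so it leaves each $D_k$. Let $\varphi^k_i$ be the probability, starting from $i$, that the first agent visited outside $D_k$ is within $4\rho$ of $z_0$. Choose agents $i_0$ and $i_1$ within distance $h$ of $z_0$ and $z_1$.

Start the walk at $i_0$, and stop it when its distance to $z_0$ first exceeds $3\rho$. It has stayed within $4\rho$ of $z_0$, and it is now outside at least two of the sets $D_k$. So $\sum_k\varphi^k_{i_0}\ge2$. Likewise, the walk from $i_1$ leaves at least two of the sets within $4\rho$ of $z_1$, so $\sum_k\varphi^k_{i_1}\le1$. For some $k$, the function $\varphi=\varphi^k$ therefore satisfies

$$0\le\varphi\le1,\qquad L\varphi=0\ \text{ on } D_k,\qquad \varphi_{i_0}-\varphi_{i_1}\ge\tfrac13 .$$

*Step 2: first bounds on its slope.* Let $U(s)$ be the set of agents within distance $s$ of $\Gamma_k$. For $s\ge h$, define the non-decreasing function

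$$\omega(s)=\max\left\{\frac{|\varphi_i-\varphi_j|}{\max\{\|x_i^0-x_j^0\|,R\}}\ :\ i,j\in U(s),\ \|x_i^0-x_j^0\|\le3h\right\}.$$

Following $\Gamma_k$, we can join $i_0$ to $i_1$ inside $U(h)$ by at most $2W/h$ steps of length at most $3h$. Thus

$$\omega(h)\ge\frac1{18W}. \tag{10}$$

Given $s,S>0$, let $\chi$ be a $1/S$-Lipschitz function of the position, with values in $[0,1]$, equal to $1$ on $U(s)$ and to $0$ outside $U(s+S)$. For any $u\in\mathbb R^n$, we have $L(\chi u)_i=\chi_i(Lu)_i+\sum_ja_{ij}(\chi_i-\chi_j)u_j$. Hence

$$\|L(\chi u)\|_\infty\le\max_{U(s+S)}|Lu|+\frac{mR}{S}\|u\|_\infty. \tag{11}$$

Take $u=\varphi$ and $s=S=\rho/2$, and apply (7) to $\chi u$. This gives

$$\omega(\rho/2)\le\frac{80K}{W}. \tag{12}$$

*Step 3: the slope decays toward the middle of the tube.* Let $S=36(Kh+K^2R)$. We claim that

$$\omega(s)\le\tfrac12\,\omega(s+2S)\qquad\text{if } s\ge h\text{ and } s+2S\le\rho/2. \tag{13}$$

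Write $\bar\omega=\omega(s+2S)$, which is positive by (10). Let $(p,q)$ be a pair of agents attaining $\omega(s)$, and set

$$\mu=\bar\omega\max\{3h,\sqrt{RS}\},\qquad u_i=\mu\sin\frac{\varphi_i-\varphi_p}{\mu}.$$

Since $|\varphi_q-\varphi_p|\le\mu$, we have $|u_q-u_p|\ge\frac12|\varphi_q-\varphi_p|$.

If $i\in U(s+S)$ listens to $j$, then $j\in U(s+2S)$ and $|\varphi_i-\varphi_j|\le\bar\omega R$. In the Taylor expansion of $(Lu)_i$, the first-order term vanishes because $(L\varphi)_i=0$. Therefore

$$|(Lu)_i|\le\frac{m(\bar\omega R)^2}{2\mu}\le\frac{mR\mu}{2S}.$$

As $\|u\|_\infty\le\mu$, (11) gives $\|L(\chi u)\|_\infty\le3mR\mu/(2S)$. Applying (7) to $\chi u$ and the pair $(p,q)$, we obtain

$$\omega(s)\le\frac{3K\mu}{S}=3K\bar\omega\max\Big\{\frac{3h}S,\sqrt{\frac RS}\Big\}\le\frac{\bar\omega}2,$$

which is (13).

We can apply (13) successively $\lfloor(\rho/2-h)/(2S)\rfloor$ times. By (10) and (12), this number is at most $\log_2(1440K)$. So $W/80\le h+2S\big(1+\log_2(1440K)\big)$, and the proposition follows since $K\ge2$. ∎

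**Proof of Theorem 1.** Realize the tree of Lemma 7 with $b=0$. Its arcs have length at least $1$, so a dilation by a constant makes all mutual distances at least $1$. The resulting formation fits in a cube of side $C_22^{J/d}$ and has at least $2^J$ agents. Take the largest $J$ with $C_22^{J/d}\le W$. After a translation we obtain $x^\star\in\mathcal F_\nu(W)$, with $\eta\ge c$ and $\kappa\le C$.

Moving each agent by at most $\eta/8$ multiplies each distance by a factor in $[1-\eta/4,1+\eta/4]$. The network is unchanged, the margin remains at least $\eta/2$, and the compliance at most doubles. Lemma 5(a) now gives preservation of the network and flocking. Directed paths have at most $CJ^2\le C\log^2W$ arcs, so (4) follows from (6). ∎

**Proof of Theorem 2.** We use the fact that metric interactions can be integrated exactly when all velocities are parallel, as in [15, 16].

Divide the cube into at most $(2\sqrt d\,W/R)^d$ cells of diameter at most $R$. The Cauchy–Schwarz inequality, applied to the numbers of agents in the cells, gives $\bar m+1\ge\nu(R/2\sqrt d)^d$. So $R\le C(\bar m+1)^{1/d}$.

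Let $y_i$ be the first coordinate of $x_i$. Let $I$ be the interval between the $\lceil n/4\rceil$-th smallest and the $\lceil n/4\rceil$-th largest of the $y_i(0)$. It contains at least $n/2$ of these values, and at most $C(|I|+1)W^{d-1}$ by the unit spacing. Thus $|I|\ge cW$ for large $W$.

There are $n\bar m/2$ pairs initially within range. A hyperplane $\{y=y^*\}$, with $y^*$ uniform in $I$, separates each of them with probability at most $R/|I|$. So some such hyperplane contains no agent and separates $E\le Cn\bar mR/W$ of these pairs. The sets $S^+$ and $S^-$ of agents with $y_i(0)>y^*$ and $y_i(0)<y^*$ both have at least $n/4$ elements.

Give the velocity $\varepsilon e_1$ to $S^+$ and the velocity $0$ to $S^-$. Along any trajectory the other velocity components remain zero, so the transverse distances $w_{ij}$ are constant. Let

$$\Phi_{ij}(s)=\int_0^s\psi\Big(\sqrt{w_{ij}^2+\sigma^2}\Big)\,d\sigma.$$

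Then (1) says that each quantity $\dot y_i+\sum_j\Phi_{ij}(y_i-y_j)$ is constant. This is a Lipschitz first-order system, so the trajectory exists and is unique.

Sum these identities over $S^+$. The pairs inside $S^+$ cancel, because $\Phi_{ij}=\Phi_{ji}$ is odd. For $i\in S^+$ and $j\in S^-$ we have $y_i(0)>y_j(0)$. Hence $\Phi_{ij}(y_i-y_j)$ can exceed its initial value by at most $R$, and cannot exceed it at all if the pair is initially out of range. The same argument applies to $S^-$, so at all times

$$\sum_{i\in S^+}\dot y_i\ge\varepsilon|S^+|-RE,\qquad\sum_{j\in S^-}\dot y_j\le RE .$$

The mean velocities of the two sets always differ by at least $\varepsilon-8RE/n\ge\varepsilon-C\bar mR^2/W$. This is positive when $\varepsilon$ is a large enough constant times $(\bar m+1)^{1+2/d}/W$. ∎

**Proof of Theorem 3.** Let $\Lambda=24mh$, and use Lemma 6 with $\epsilon=1/\Lambda$. Let $b_0\ge C_1$ be a positive integer to be chosen. For large $W$, there are a positive multiple $J$ of $d$ and an integer $b\in[b_0,3b_0]$ such that

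$$b+C_1\le\frac{W}{2\Lambda\,2^{J/d}}<b+C_1+1.$$

Dilate $T_J$ and its source arc by $\Lambda$, and center them in $[0,W]^d$, where they fit by Lemma 7(a). The *core* of a box is the concentric cube of half-side $\Lambda b-2h$. Keep the original agents that are within distance $h$ of a core, remove the others, and add the agents that realize the tree.

*Counting.* The open balls of radius $1/2$ around the removed agents are disjoint, avoid the cores, and lie in a cube of side $W+1$. Their number is at most

$$C\big((W+1)^d-2^J(2\Lambda b-4h)^d\big)\le CW^d/b.$$

The number of added agents is at most $C(b+1)2^J\le CW^d/b$. These constants do not depend on $b$, and $n\ge cW^d$ by the covering assumption. Fix $b_0$ so that both numbers are at most $\delta n$. From now on, constants may depend on $b_0$.

Move each kept agent by at most $\delta\le1/4$, in a way specified below. The kept agents are then at least $1/2$ apart, and at depth at least $3/4$ inside their boxes.

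*Added agents keep their neighbors and a margin at least $c$.* Let $i$ lie on an arc $A$. Boxes not adjacent to $A$ are at distance at least $|A|/2$, whereas $r_i\le|A|/5$. If $A$ ends on a box, then $|A|=\Lambda$ and $r_i\le(\sigma_i+1)/10$. The agents of that box are at distance at least $\sigma_i+3/4$.

*Kept agents listen only to their box and to the arc ending on it.* A kept agent $i$ was within $h$ of a point $y$ of the core. For one choice of sign, the points $y\pm3khe_1$, $1\le k\le m$, are in the core. They provide $m$ other kept agents, so $r_i\le(3m+2)h+1/2\le\Lambda/4$. All other pieces are at distance at least $\Lambda/2$.

*The walk can leave each box.* By comparing volumes, a ball of radius $4h$ contains at most $(16h+1)^d\le m$ kept agents. Hence a kept agent either listens to an added agent, or listens to all agents within distance $4h$. Following a segment in the core, we can join any kept agent to the added agent on the face of its box by a chain of kept agents, with steps of length at most $4h$. The walk can follow this chain until it meets an agent that listens to an added agent. A box holds a bounded number of agents, so the exit time satisfies $\mathbb Ee^{c\tau}\le2$.

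*Choice of the displacements.* Consider one box with its arc. Generic displacements remove all ties for its kept agents. So the maximum of $\min_i(r_i'-r_i)$ over the allowed displacements is positive, where $i$ runs over these agents and distances are taken within the box and its arc. This maximum is a continuous function of the original positions in the box. Those range over finitely many compact sets, one for each value of $b$ and each number of agents. The displacements can therefore be chosen, box by box, so that $\eta\ge c$.

Now let $\|Lf\|_\infty\le1$. Lemma 7(c) still applies to the added agents. By (3), the value of $f$ at a kept agent is within $C$ of its value at the added agent on the face of its box. Boxes have bounded diameter and all distances are at least $c$, so $\kappa\le C$. Lemma 5(a) gives $\Delta_{\rm pr}\ge c$. The proof of (6), with one more stage for the box, gives (4). ∎

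**Proof of Theorem 4(a).** We may assume $\Delta_{\rm pr}>0$. By the pigeonhole principle, some $m+2$ agents have mutual distances at most $C$. Two distinct ones satisfy $j\notin N_i$. The indicator $f$ of $i$ has $\|Lf\|_\infty\le m$, so Lemma 5(b) gives $\Delta_{\rm pr}\le C$.

Let $R=(3m+1)h$. If $W/R$ is bounded, the previous estimate suffices, so assume that $W/R$ is large. For one choice of sign, the points $x_i^0\pm3khe_1$, $1\le k\le m$, lie in the cube. This shows that $r_i\le R$. Lemma 5(b) thus applies to every pair at distance more than $R$.

For a closer pair $i,j$, choose an agent $l$ within $h$ of one of the points $x_i^0\pm3Re_1$. Its distances to $i$ and $j$ exceed $R$, and their sum is at most $8R$. Passing through $l$, we obtain (7) with $\kappa'=16/\Delta_{\rm pr}$.

The formation $R$-covers the cube, so Proposition 9 gives $K^2\log K\ge cW/R$. It follows that

$$K=2+\frac{16mR}{\Delta_{\rm pr}}\ge c\sqrt{\frac{W/R}{\log(W/R)}} .$$

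For large $W/R$ the right-hand side exceeds $4$. Therefore $\Delta_{\rm pr}\le C\sqrt{R^3\log W/W}$. ∎

**Proof of Theorem 4(b).** *The skeleton.* Take $T_J$ with $b=0$ and without its source arc. Permute its coordinates so that $e_J$ and $e_{J+1}$ become $e_1$ and $e_2$. Let $g=g_J$, and let $B$ be the least of the numbers $g,2g,4g,\dots$ such that $T_J\subset[-B,B]^d$. By Lemma 7(a), $c2^{J/d}\le B\le C2^{J/d}$, and so $B/g\le Cg$.

Place the grid of Lemma 8 at the points $6Bz$. Join each parent to its child by six arcs of length $B$, labeling the arcs at a junction according to the order of the parents. Add a source arc from $-Be_1$ to $0$. We call all of these *grid arcs*.

For every $z$ with $z_1\ge1$ and $z_2<M$, center a copy of $T_J$ at $o_z=6Bz-3Be_1+3Be_2$. Connect the vertex $6Bz-3Be_1$ to $o_z$ by a straight *stem*. The stem consists of arcs of lengths $B,B/2,\dots,g$, followed by $B/g+1$ arcs of length $g$. It has total length $3B$ and at most $Cg$ arcs.

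Properties (S1) and (S2) are clear. All arcs have length at most $B$, and (S3) follows from the observations below.

- Grid arcs and the first arcs of the stems are edges of the lattice $B\mathbb Z^d$.
- The rest of a stem and its tree lie in $o_z+[-2B,2B]^d$, which is at distance at least $B$ from the grid arcs.
- A whole stem and its tree lie in $o_z+[-3B,B]^d$, and these cubes are at least $2B$ apart.
- Two non-adjacent arcs of a stem are separated by a neighboring arc of each.
- A stem arc of length $\ell>g$ is at distance $\ell$ from $o_z+[-B,B]^d$.
- Lemma 7(b) covers the remaining pairs.

*The compliance.* Realize this skeleton, and let $\|Lf\|_\infty\le1$. For two agents of the same tree, stem included, the proof of Lemma 7(c) gives $|f_i-f_j|\le C\|x_i^0-x_j^0\|$. Indeed, all paths there have at most $Cg$ arcs, and a stem arc is at distance at least $g/2$ from non-adjacent arcs.

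Any other two agents are at distance at least $cB$. By (5), Lemma 8 applies to $F(z)=f(6Bz)$. Each $f_i$ is then within $C(g+\sqrt M)$ of the value of $F$ at a grid point at distance at most $CB$ from $i$. Hence

$$|f_i-f_j|\le Cg+C\sqrt M\big(1+\|x_i^0-x_j^0\|/B\big).$$

Since $g\le B$, we conclude that $\kappa\le C(1+\sqrt M/B)$.

*The parameters.* Dilate by a constant $\Lambda_0\ge1$ so that all distances are at least $1$. For $h\ge C$, we can choose $J$ such that $ch\le\Lambda_0B\le h/(8\sqrt d)$. Let $M\ge1$ be the largest integer with $\Lambda_0B(6M+2)\le W$. After a translation the formation lies in $[0,W]^d$, and each point of this cube is within $7\sqrt d\,\Lambda_0B\le h$ of a grid point. There are at least $M^d2^J\ge\nu W^d$ agents. Finally, $\sqrt M/B\le C\sqrt{W/h^3}$ and $\eta\ge c$, so Lemma 5(a) gives the claim. ∎

## 3. Numerical evaluation of the bound

For a given formation whose network has a spanning tree, the condition of Lemma 5(a) can be checked in advance. Each quantity

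$$K_{ij}=\max\{f_i-f_j:\ \|Lf\|_\infty\le1\}$$

is the value of a linear program, and $\kappa=\max_{i\ne j}K_{ij}/\|x_i^0-x_j^0\|$. The proof of the lemma, which is also valid for $m=1$, gives a finer sufficient condition for flocking:

$$\Delta(0)\,(K_{ij}+K_{ik})<\|x_i^0-x_k^0\|-\|x_i^0-x_j^0\|\qquad\text{for all } i,\ j\in N_i,\ k\notin N_i\cup\{i\}.$$

Consider the example of [4], with $m=1$ and four collinear agents at coordinates $2.7$, $2.5$, $1.5$ and $0$. There $K_{ij}=|i-j|$, and the most restrictive triple is $(i,j,k)=(3,2,1)$. The condition reads $\Delta(0)<1/15$, while the bound computed in [4] is $0.0351$. The gain is modest for four agents. Its interest lies in large groups, since the depth of the network does not enter the condition.

## 4. Conclusion

With any fixed number $m\ge2$ of topological neighbors, there are compact formations of arbitrarily many agents that absorb all velocity perturbations of a fixed size. No compact formation does so under the metric rule with a bounded average number of neighbors. The construction relies on both distinctive features of the topological rule: interactions can be one-way, and their range adapts to the local density. The constants we obtain are small and have not been optimized.

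Three questions remain open. The bounds of Theorem 4 differ by a factor $\sqrt{\log W}$, and we do not know which one is sharp. We have not shown that a homogeneous formation actually splits above its preservation threshold, and changes of neighbors might let it withstand more. Finally, our robust formations are designed, and it would be interesting to know whether a group can reach one by local rules.
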